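\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Fluctuations of the quadratic matching cost in dimensions five and
higher:\\ a short proof by Minkowski's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Feng on quadratic matching on the flat
torus $\T^d$, $d\ge5$. If $\mu_n$ is the empirical measure of $n$ independent
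points with uniform law $\mu$, the theorem states that
\begin{align*}
\Var(W_2^2(\mu_n,\mu))\asymp_d n^{-1-4/d},
\qquad
\frac{W_2^2(\mu_n,\mu)-\E W_2^2(\mu_n,\mu)}{\sqrt{\Var(W_2^2(\mu_n,\mu))}}
\Longrightarrow N(0,1).
\end{align*}

The proof applies Minkowski's mixed-volume inequality to each cell of the
optimal partition. It shows that, when one point is moved, the change in the
dual weights is superharmonic away from that point, for the graph Laplacian of
the original partition. One Green function then controls all replacements at
once, and we estimate it through its level sets. No heat-kernel bounds and no
large-scale regularity theory for optimal transport are needed.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

The cost of transporting a probability measure to a sample drawn from it is a
natural measure of how evenly the sample is spread. This cost solves a global
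optimization problem, so moving one sample point can change the transport
everywhere. For this reason its fluctuations are harder to describe than its
mean. We consider the quadratic cost and the uniform measure on the flat torus.

The study of the mean goes back to Ajtai, Koml\'os and Tusn\'ady \cite{AKT84}.
For the quadratic cost in dimension two, the leading constant was predicted in
\cite{CLPS14} and proved in \cite{AST19}. In higher dimensions, convergence of
the rescaled mean on a cube was proved in \cite{GT21}. Local bounds on the
optimal displacement were obtained by Goldman and Huesmann \cite{GH22} from the
large-scale regularity theory of \cite{GHO21}. That approach has recently been
extended to $p$-costs, with applications to concentration, in \cite{GKT26}.

When the sampling and reference measures differ, del Barrio and Loubes
\cite{dBL19} proved a central limit theorem at scale $n^{-1/2}$. Its limit
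degenerates when the two measures agree. In that case, on the torus, Feng and
Mordant \cite{FM26} found the limit laws for $d=2,3,4$, and Feng \cite{Fen26}
found the order of the variance and proved asymptotic normality for all
$d\ge5$.

The argument of \cite{Fen26}, which is the only earlier proof that we know,
differentiates the dual weights along an interpolation and represents the
derivative by a random walk on the optimal cells. It then proves exit-time,
killed-kernel, return and off-diagonal estimates for this walk. These rest on
moment bounds for the cell radii, which are derived from \cite{GH22}.

Here we prove the same theorem without these ingredients. They are replaced by
one inequality from convex geometry and one deterministic estimate for a Green
function. Moment bounds for the displacement come out of the argument and do
not have to be imported. Apart from textbook facts about Kantorovich duality,
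we use only Minkowski's inequality, the Efron--Stein inequality and the
martingale central limit theorem. Each is stated where it is first needed.

\subsection{Model and results}

Let $\mu$ be the uniform probability measure on $\T^d=(\R/\Z)^d$, and let
$\mu_n=n^{-1}\sum_{i=1}^n\delta_{Y_i}$ for independent points $Y_i$ of law
$\mu$. With the infimum taken over couplings $\pi$ of $\mu_n$ and $\mu$, put
\begin{align*}
W_n:=W_2^2(\mu_n,\mu)
=\inf_\pi\int\min_{k\in\Z^d}|x-y+k|^2\dd\pi(x,y).
\end{align*}

\begin{theorem}[{Feng \cite[Theorem~1.1]{Fen26}}]\label{thm:main}
For each $d\ge5$ there are constants $0<c_d\le C_d<\infty$ such that
\begin{align*}
c_dn^{-1-4/d}\le\Var(W_n)\le C_dn^{-1-4/d}
\end{align*}
for all sufficiently large $n$, and
\begin{align*}
\frac{W_n-\E W_n}{\sqrt{\Var(W_n)}}\Longrightarrow N(0,1)
\qquad\text{as }n\to\infty.
\end{align*}
\end{theorem}

Throughout, $d\ge5$ and $n\ge2$. We work at unit density, on the torus
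$\T_L^d=(\R/L\Z)^d$ of side $L=n^{1/d}$, with distance $\rho$ and Lebesgue
measure $\dd y$ of mass $n$. For a measure $\nu$ of mass $n$ and for
$X_i=LY_i$, define
\begin{align}\label{eq:scaling}
F(\nu):=\frac12W_2^2(\nu,\dd y),
\qquad
C_L:=F\Bigl(\sum_{i=1}^n\delta_{X_i}\Bigr)=\frac12n^{1+2/d}W_n.
\end{align}
We must show that $C_L$ has variance of order $n$ and is asymptotically
normal. We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $d$,
and $A\lesssim_pB$ if $C$ may also depend on $p$.

\subsection{Proof strategy}

Let $w$ and $\phi$ be the dual potentials, with $\phi$ of mean zero, and let
$R$ measure the size of the optimal displacement near the origin. The proof has
four steps.

\begin{enumerate}
\item \emph{One linear operator controls every replacement.} Let $H$ be the
graph Laplacian of the optimal partition. If the $j$th point is moved and $w$
becomes $w'$, every other cell keeps its volume. By Minkowski's inequality,
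this forces $H(w'-w)\ge-d\,e_j$, where $e_j$ is the $j$th coordinate vector.
So the weight of a fixed site drops by at most a number $a_j$, which is
essentially the value at $j$ of the Green function of $H$ with pole at that
site. The operator $H$ does not depend on $j$ or on the new location.

\item \emph{The Green function is square summable.} Its superlevel sets are
connected and satisfy a Faber--Krahn inequality. It follows that the $k$th
largest of the $a_j$ is at most a constant times $R^{1+1/d}k^{2/d-1}$. This
sequence is square summable exactly when $d>4$, and then
$\sum_ja_j^2\lesssim R^3$.

\item \emph{The estimates close.} By the Efron--Stein inequality, $\phi(0)$
has size at most $R^{3/2}$, in the sense of moments. By convexity, $R$ has size
at most about $|\phi|^{1/2}$. Since $3/4<1$, all moments of both are bounded.
Duality then gives the variance upper bound.

\item \emph{Gaussian limit.} The bound on $\sum_ja_j^2$ still holds with a
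small power of the distance as a weight. This weak decay is enough for the
martingale central limit theorem. The variance lower bound is independent of
the other steps. It holds because the expected cost, as a function of the
difference of two sample points, has a cusp at zero.
\end{enumerate}

Several parts of this plan come from \cite{Fen26}: the idea of studying
fluctuations through $H$ and the square summability of its Green function, the
martingale scheme, the interpolation in Lemma~\ref{lem:mixed}, and the
segment-crossing computation in Lemma~\ref{lem:faber-krahn}. Our lower bound,
like the one there, exploits a pair of nearby points, but it is applied
directly to the second Hoeffding projection, the main object of \cite{FM26}. No
result of either paper is assumed.

The operator $H$ is standard in semi-discrete transport \cite{KMT19}. Step~1 is
a discrete form of the concavity of $\det^{1/d}$; Nochetto and Zhang
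\cite{NZ19} use the Brunn--Minkowski inequality in a related way to prove
stability of a discrete Monge--Amp\`ere equation. Step~2 combines Stampacchia's
truncations \cite{Sta65} with the connected level sets of Benjamini and Kozma
\cite{BK05}. Closing a moment bound through a variance inequality, as in
Step~3, is familiar from stochastic homogenization \cite{GO11}, and bounding
the variance of a transport cost by moments of a dual potential is an idea of
\cite{dBL19}. The use of first and second differences in Step~4 is in the
spirit of \cite{Cha08}.

Sections~\ref{sec:cells} and~\ref{sec:green} are deterministic and contain
Steps~1 and~2. Section~\ref{sec:replacement} proves the moment bounds and the
estimates for one and two replacements. Section~\ref{sec:clt} proves the lower
bound and the limit theorem. Appendix~\ref{app:elementary} proves two standard
inequalities in the form that we need.

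\section{Cells, weights, and Minkowski's inequality}\label{sec:cells}

\subsection{The allocation problem}

Call $\nu=\sum_{i=1}^Nm_i\delta_{x_i}$ \emph{admissible} if the sites
$x_i\in\T_L^d$ are distinct and
\begin{align}\label{eq:masses}
0<m_i\le1,\qquad\sum_{i=1}^Nm_i=n,\qquad N\le n+1.
\end{align}
Any $k$ sites then have total mass between $k-1$ and $k$. Masses other than one
will be needed only in Lemma~\ref{lem:mixed}. We identify functions and sets on
the torus with periodic ones on $\R^d$, and write $\cZ\subset\R^d$ for the set
of all lifts of the sites.

By Kantorovich duality \cite[Theorem~5.10]{Vil09}, $F(\nu)$ is the maximum of
$\int w\dd\nu-\int_{\T_L^d}\phi\dd y$ over continuous functions on the torus
with $w(x)-\phi(y)\le\frac12\rho(x,y)^2$. A maximizer can be chosen so that
\begin{align}\label{eq:potentials}
\phi(y)=\max_{z\in\cZ}\Bigl\{w(z)-\frac12|y-z|^2\Bigr\},
\quad
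w(x)=\min_{y\in\R^d}\Bigl\{\phi(y)+\frac12|y-x|^2\Bigr\},
\quad
\int_{\T_L^d}\phi\dd y=0.
\end{align}
The function $\phi(y)+\frac12|y|^2$ is convex and piecewise affine. Hence, for
every $x\in\R^d$, the set
\begin{align*}
P(x):=\Bigl\{y\in\R^d:\phi(y)=w(x)-\frac12|y-x|^2\Bigr\}
\end{align*}
of minimizers in \eqref{eq:potentials} is nonempty, compact and convex. The
\emph{cells} $P(z)$, $z\in\cZ$, are polytopes that tile $\R^d$ face to face. If
$z$ is a lift of $x_i$, every optimal plan sends $P(z)$ to $x_i$, so
$|P(z)|=m_i$. Inside $P(z)$ we have $\nabla\phi(y)=z-y$. An optimal plan
therefore determines $\nabla\phi$, and the pair \eqref{eq:potentials} is
unique. In particular, it commutes with translations and, by compactness,
depends continuously on $\nu$.

For every measure $\nu'$ of mass $n$, duality and \eqref{eq:potentials} give
\begin{align}\label{eq:duality}
F(\nu)=\int w\dd\nu,
\qquad
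F(\nu')\ge\int w\dd\nu',
\qquad
\max w-\min w\le\frac{dL^2}8.
\end{align}
Finally, define the displacement at $y$ and its size as seen from $y$:
\begin{align}\label{eq:radius}
r(y):=\max\{|y-z|:z\in\cZ,\ y\in P(z)\},
\qquad
R(y):=\max\Bigl\{1,\ \sup_{x\in\R^d}\frac{r(x)}{(1+|x-y|)^{1/(d+1)}}\Bigr\}.
\end{align}
Both functions are periodic. Since $P(z)\subset z+[-L/2,L/2]^d$, they satisfy
$r\le R\lesssim L$.

\subsection{The cell Laplacian}

Write $z\sim z'$ if $\Sigma_{zz'}=P(z)\cap P(z')$ is a facet of $P(z)$. Its
outer unit normal is then $(z'-z)/|z'-z|$. We regard $f\in\R^N$ as a periodic
function on $\cZ$, and define
\begin{align*}
(Hf)(z):=\sum_{z'\sim z}c_{zz'}\bigl(f(z)-f(z')\bigr),
\qquad
c_{zz'}:=\frac{\cH^{d-1}(\Sigma_{zz'})}{|z-z'|}.
\end{align*}
The associated symmetric form is
\begin{align*}
\cE(f,g):=\sum_{i=1}^Nf_i(Hg)_i
=\sum_{\Sigma_{zz'}}c_{zz'}\bigl(f(z)-f(z')\bigr)\bigl(g(z)-g(z')\bigr),
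\end{align*}
where each facet is counted once modulo $L\Z^d$. The adjacency graph is
connected, so the range of $H$ consists of all vectors with zero sum. For each
index $o$ there is thus a unique \emph{Green function} $g=g^o\in\R^N$ with
\begin{align}\label{eq:green}
(Hg)_i=\mathbf 1_{\{i=o\}}-\frac{m_i}n,
\qquad
\min_ig_i=0.
\end{align}
We put
\begin{align}\label{eq:influence}
a_j(o):=d\Bigl(m_jg^o_j+\frac{L^2}n\Bigr).
\end{align}

\subsection{Moving one site}

We use Minkowski's first inequality in the following form
\cite[Sections~5.1 and~7.2]{Sch14}. Let $P\subset\R^d$ be a convex polytope of
positive volume, with facets $\Sigma$ and outer unit normals $\theta_\Sigma$.
For every nonempty compact convex set $K$,
\begin{align}\label{eq:minkowski}
\sum_\Sigma\cH^{d-1}(\Sigma)\max_{y\in K}\,y\cdot\theta_\Sigma
\ge d\,|P|^{1-1/d}|K|^{1/d},
\end{align}
and equality holds for $K=P$.

\begin{lemma}\label{lem:move}
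Let $\nu$ and $\nu'$ be admissible, with $\nu'$ obtained from $\nu$ by moving
the site $x_j$ to any point $x_j'$. Let $w'$ be the potential of $\nu'$. Then,
for every index $o$,
\begin{align*}
w(x_o)-w'(x_o)\le a_j(o),
\end{align*}
where $a_j(o)$ is computed from $\nu$ alone.
\end{lemma}

\begin{proof}
Put $v=w'-w$ and $v_i=v(x_i)$. Let $\phi'$ and $P'(x)$ be the objects above for
$\nu'$, and let $z\in\cZ$ be a lift of $x_i$. For $y\in P'(z)$ and $z'\sim z$,
we have
$w'(z)-\frac12|y-z|^2=\phi'(y)\ge w'(z')-\frac12|y-z'|^2$, that is,
\begin{align*}
y\cdot(z'-z)\le\frac12\bigl(|z'|^2-|z|^2\bigr)+w'(z)-w'(z').
\end{align*}
The same relation, with equality and with $w$ in place of $w'$, holds on
$\Sigma_{zz'}$. So, for the normal $\theta=(z'-z)/|z'-z|$,
\begin{align*}
\max_{y\in P'(z)}y\cdot\theta
\le\max_{y\in P(z)}y\cdot\theta+\frac{v(z)-v(z')}{|z-z'|}.
\end{align*}
Multiply by $\cH^{d-1}(\Sigma_{zz'})$ and sum over $z'\sim z$. By
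\eqref{eq:minkowski},
\begin{align*}
d\,m_i^{1-1/d}|P'(z)|^{1/d}\le d\,m_i+(Hv)_i.
\end{align*}
If $i\ne j$, then $P'(z)$ is a cell of $\nu'$ and has volume $m_i$. Hence
\begin{align*}
(Hv)_i\ge0\quad(i\ne j),
\qquad
(Hv)_j\ge-d\,m_j.
\end{align*}
Testing against the nonnegative function $g=g^o$ gives
\begin{align*}
v_o-\frac1n\int v\dd\nu=\cE(v,g)=\sum_ig_i(Hv)_i\ge-d\,m_jg_j.
\end{align*}
By \eqref{eq:duality}, $\int v\dd\nu'=F(\nu')-\int w\dd\nu'\ge0$. Therefore
$\int v\dd\nu\ge m_j(v(x_j)-v(x_j'))\ge-dL^2/4$, and $-v_o\le a_j(o)$ follows.
\end{proof}

\section{Green function on cells}\label{sec:green}

\subsection{A Faber--Krahn inequality}

The next proof follows segments across facets, as in
\cite[Lemmas~3.6 and~3.10]{Fen26} and in the analysis of finite volume schemes
\cite{EGH00}. We stop each segment when it leaves the support of the function.
As a result, only displacements on that support enter the bound.

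\begin{lemma}\label{lem:faber-krahn}
Let $0\ne f\in\R^N$, and let $A\subset\T_L^d$ be the union of the closed cells
on which $f$ is nonzero. If $|A|\le n/2$, then
\begin{align*}
\sum_im_if_i^2\lesssim|A|^{1/d}\Bigl(|A|^{1/d}+\sup_Ar\Bigr)\cE(f,f).
\end{align*}
\end{lemma}

\begin{proof}
Put $r_A=\sup_Ar$, and let $\tilde f$ equal $f(z)$ on $P(z)$. Fix
$h\in\R^d\setminus\{0\}$ and put $e=h/|h|$. For almost every $y$, the segment
$[y,y+h]$ meets cell boundaries only by crossing facets transversally in their
relative interiors.

Suppose that $y\in A$ and $y+h\notin A$. Follow the segment until it first
enters a cell where $f$ vanishes, and let $z_0,\ldots,z_k$ be the sites of the
cells visited. Each $(z_l-z_{l-1})\cdot e$ is positive, because $z_l-z_{l-1}$
is an outer normal of the cell being left. The starting point lies in
$A\cap P(z_0)$ and the last crossing point lies in $A\cap P(z_k)$. Thus
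\begin{align*}
\sum_{l=1}^k(z_l-z_{l-1})\cdot e=(z_k-z_0)\cdot e\le|h|+2r_A.
\end{align*}
Since $f(z_k)=0$, the Cauchy--Schwarz inequality gives, for almost every $y$,
\begin{align*}
\tilde f(y)^2\mathbf 1_{\{y+h\notin A\}}
\le(|h|+2r_A)\sum_{\Sigma_{zz'}\text{ meeting }[y,y+h]}
\frac{(f(z)-f(z'))^2}{|(z-z')\cdot e|}.
\end{align*}
The points $y$ whose segment meets $\Sigma_{zz'}$ form a prism of volume
$|h|\,c_{zz'}\,|(z-z')\cdot e|$. Integration over one period therefore yields
\begin{align*}
\int_{\T_L^d}\tilde f(y)^2\mathbf 1_{\{y+h\notin A\}}\dd y
\le|h|\,(|h|+2r_A)\,\cE(f,f).
\end{align*}
Now average over $h$ in the cube of volume $2|A|\le n$ centered at zero. This
cube embeds in the torus, so for each $y$ the indicator has average at least
$1/2$. Also $|h|\lesssim|A|^{1/d}$ on the cube, and the lemma follows.
\end{proof}

\subsection{Level sets of the Green function}

\begin{lemma}\label{lem:green}
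Let $\nu$ be admissible and let $y$ belong to the cell of $x_o$. Then
\begin{align}\label{eq:square-sum}
\sum_{j=1}^N\bigl(1+\rho(x_j,x_o)\bigr)^{1/10}a_j(o)^2\lesssim R(y)^3.
\end{align}
\end{lemma}

\begin{proof}
Write $g=g^o$ and $\Lambda=R(y)^{1+1/d}$, and relabel the sites so that
$g_1\ge\cdots\ge g_N=0$. Choose a median $t_*\ge0$, so that each of the sets
$\{g>t_*\}$ and $\{g<t_*\}$ has mass at most $n/2$. If $f=\chi(g)$ with $\chi$
monotone and $1$-Lipschitz, then comparing increments across each facet and
using \eqref{eq:green} gives
\begin{align}\label{eq:test}
\cE(f,f)\le\pm\cE(f,g)=\pm\Bigl(f_o-\frac1n\sum_im_if_i\Bigr).
\end{align}
The sign is $+$ if $\chi$ is nondecreasing and $-$ if $\chi$ is nonincreasing.

\medskip
\emph{Step 1: location of the superlevel sets.}
For $i\ne o$ we have $(Hg)_i<0$, so $x_i$ has a neighbor at which $g$ is
strictly larger. Hence $o=1$, and the union $A_k\subset\T_L^d$ of the first $k$
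cells is connected and contains $y$. Put $r_k=\sup_{A_k}r$. Each of these cells
lies within distance $r_k$ of its site. Thus both the diameter of $A_k$ and
$\rho(x_k,x_o)$ are at most $2kr_k$. By \eqref{eq:radius},
\begin{align*}
r_k^{d+1}\le R(y)^{d+1}(1+2kr_k).
\end{align*}
So either $r_k\le1$ or $r_k^d\le3kR(y)^{d+1}$. In both cases,
\begin{align}\label{eq:location}
r_k\lesssim\Lambda k^{1/d},
\qquad
1+\rho(x_k,x_o)\lesssim\Lambda k^{1+1/d}.
\end{align}

\medskip
\emph{Step 2: values above the median.}
Put $u=(g-t_*)_+$. Then $u_N=0$, and we set $u_k=0$ for $k>N$. Suppose that
$\delta:=u_k-u_{2k}$ is positive, and take
\begin{align*}
f=\min\{(u-u_{2k})_+,\delta\}.
\end{align*}
This function equals $\delta$ at the first $k$ sites, and $\cE(f,f)\le\delta$
by \eqref{eq:test}. Its support lies in $A_{\min\{2k,N\}}$ and has volume at
most $\min\{2k,n/2\}$. Lemma~\ref{lem:faber-krahn} and \eqref{eq:location} give
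$(m_1+\cdots+m_k)\delta^2\lesssim\Lambda k^{2/d}\delta$. Hence, for all
$k\le N$,
\begin{align*}
(m_1+\cdots+m_k)(u_k-u_{2k})\lesssim\Lambda k^{2/d}.
\end{align*}
For $k\ge2$ the first factor is at least $k-1\ge k/2$. Summing over
$k,2k,4k,\ldots$ then gives $u_k\lesssim\Lambda k^{2/d-1}$. For $k=1$ we get
$m_1u_1\le m_1(u_1-u_2)+u_2\lesssim\Lambda$. Thus
\begin{align}\label{eq:above}
m_ku_k\lesssim\Lambda k^{2/d-1},\qquad1\le k\le N.
\end{align}

\medskip
\emph{Step 3: the median.}
We claim that $t_*\lesssim L^2/n$. For $0<t<t_*$, take $f=(t-g)_+$ and put
$J(t)=\sum_im_if_i>0$. Except at finitely many $t$, the support of $f$ has
volume $J'(t)\le n/2$. By \eqref{eq:test}, $\cE(f,f)\le J(t)/n$.
Cauchy--Schwarz, Lemma~\ref{lem:faber-krahn} and the bound $r\lesssim L$ give
\begin{align*}
J(t)^2\le J'(t)\sum_im_if_i^2\lesssim J'(t)^{1+1/d}\,L\,\frac{J(t)}n.
\end{align*}
Equivalently, $(J^{1/(d+1)})'\gtrsim(n/L)^{d/(d+1)}$. Integrating over
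$(0,t_*)$, we find
\begin{align*}
t_*^{d+1}(n/L)^d\lesssim J(t_*)\le nt_*=L^dt_*,
\end{align*}
which proves the claim.

\medskip
\emph{Step 4: summation.}
Since $k\le n+1$, we have $L^2/n=n^{2/d-1}\lesssim k^{2/d-1}$. Steps~2 and~3
therefore give $a_k(o)\lesssim\Lambda k^{2/d-1}$. By \eqref{eq:location}, the
left side of \eqref{eq:square-sum} is at most a constant times
\begin{align*}
\Lambda^{21/10}\sum_{k\ge1}k^{\frac4d-2+\frac1{10}(1+\frac1d)}.
\end{align*}
For $d\ge5$, the exponent of $k$ is at most $-1.08$, and
$\Lambda^{21/10}\le R(y)^{2.52}\le R(y)^3$.
\end{proof}

\section{Replacement estimates}\label{sec:replacement}

If $G$ is a function of independent variables $X_1,\ldots,X_N$, we write
$G^{(j)}$ for its value after $X_j$ is replaced by an independent copy $X_j'$.
For square-integrable $G$, the Efron--Stein inequality
\cite[Theorem~3.1]{BLM13} states that
\begin{align}\label{eq:efron-stein}
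\Var(G)\le\frac12\sum_j\E(G-G^{(j)})^2=\sum_j\E(G-G^{(j)})_+^2.
\end{align}
Lemma~\ref{lem:moment} in the appendix deduces from it a bound on all moments
of $G$, assuming only an upper bound on each $G-G^{(j)}$.

\subsection{Moments of the potential and the displacement}

\begin{lemma}\label{lem:moments}
Fix masses satisfying \eqref{eq:masses}, and let the sites be independent and
uniform on $\T_L^d$. For every $p\ge1$ and every $y$,
\begin{align*}
\E|\phi(y)|^p+\E R(y)^p\lesssim_p1,
\qquad
\E\sup_xR(x)^p\lesssim_pn.
\end{align*}
\end{lemma}

\begin{proof}
By translation invariance we may take $y=0$, and by H\"older's inequality we
may assume that $2p-1\ge(d+1)^2$. Write $R=R(0)$. All moments below are finite,
because $R\lesssim L$ and $|\phi|\lesssim L^2$.

We first bound $\phi$ in terms of $R$. Let $o$ be the least index such that
$0\in P(z)$ for some lift $z$ of $x_o$. Then $\phi(0)=w(z)-\frac12|z|^2$, while
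$\phi^{(j)}(0)\ge w^{(j)}(z)-\frac12|z|^2$. Lemmas~\ref{lem:move}
and~\ref{lem:green} give
\begin{align*}
\phi(0)-\phi^{(j)}(0)\le a_j(o),
\qquad
\sum_ja_j(o)^2\lesssim R^3.
\end{align*}
The field $\phi$ is stationary and has integral zero, so $\E\phi(0)=0$. By
Lemma~\ref{lem:moment},
\begin{align}\label{eq:phi-by-R}
\E|\phi(0)|^p\lesssim_p\E R^{3p/2}.
\end{align}

We next bound $R$ in terms of $\phi$. If $x\in P(z)$, then by
\eqref{eq:potentials} the vector $z-x$ is a subgradient at $x$ of the convex
function $y\mapsto\phi(y)+\frac12|y-x|^2$. Lemma~\ref{lem:convex} provides a
constant $C_0\ge1$, depending only on $d$, such that
\begin{align*}
r(x)\le C_0\Bigl(t+t^{-d-1}\int_{B_t(x)}|\phi|\dd y\Bigr),\qquad t>0.
\end{align*}
Suppose that $r(x)\ge1$. Choose $t=r(x)/(2C_0)$, absorb the first term, and
apply Jensen's inequality. This gives
\begin{align*}
r(x)^{2p+d}\lesssim_p\int_{B_{r(x)}(x)}|\phi|^p\dd y.
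\end{align*}
On this ball, $1+|y|\le2r(x)(1+|x|)$. Therefore
\begin{align*}
r(x)^{2p-1}\lesssim_p(1+|x|)^{d+1}I,
\qquad
I:=\int_{\R^d}\frac{|\phi(y)|^p}{(1+|y|)^{d+1}}\dd y.
\end{align*}
Since $2p-1\ge(d+1)^2$, definition \eqref{eq:radius} now gives
$R^{2p-1}\lesssim_p1+I$. By stationarity, $\E I\lesssim\E|\phi(0)|^p$.

Combining this with \eqref{eq:phi-by-R} and H\"older's inequality, we obtain
\begin{align*}
\E R^{2p-1}\lesssim_p1+\E R^{3p/2}
\le1+\bigl(\E R^{2p-1}\bigr)^{3p/(4p-2)}.
\end{align*}
The last exponent is less than one, so $\E R^{2p-1}\lesssim_p1$. With
\eqref{eq:phi-by-R}, this proves the first assertion. The second follows
because $R(x)\le2R(x')$ whenever $|x-x'|\le1$, and the torus is covered by
$O(n)$ unit balls.
\end{proof}

\subsection{Fourth moment and variance upper bound}

Let $X_1,\ldots,X_{n-1},U,U'$ be independent and uniform on $\T_L^d$. For
$0\le s\le1$, put
\begin{align*}
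\nu_s:=\sum_{j=1}^{n-1}\delta_{X_j}+s\delta_U+(1-s)\delta_{U'},
\qquad
D:=F(\nu_1)-F(\nu_0).
\end{align*}
Almost surely each $\nu_s$ is admissible, once any site of mass zero is
deleted. Let $w_s$ be its potential. The variable $D$ has the same law as
$C_L-C_L^{(j)}$, for every $j$.

\begin{lemma}\label{lem:fourth}
We have $\E D^4\lesssim1$. Consequently, $\Var(C_L)\lesssim n$.
\end{lemma}

\begin{proof}
Let $w,\phi,r,R$ refer to $\nu_1$. By \eqref{eq:duality}, $D\le w(U)-w(U')$.
Since $D$ and $-D$ have the same law,
\begin{align*}
\E D^4=2\E D_+^4\lesssim\E w(U)^4+\E w(U')^4.
\end{align*}
Inside the cell $P(z)$ we have $w(z)=\phi+\frac12r^2$. The $n$ sites of $\nu_1$
are exchangeable, so Lemma~\ref{lem:moments} gives
\begin{align*}
\E w(U)^4=\frac1n\E\int w^4\dd\nu_1
=\frac1n\int_{\T_L^d}\E\Bigl(\phi(y)+\frac12r(y)^2\Bigr)^4\dd y\lesssim1.
\end{align*}
For fixed $x$, we have $|\nabla\phi|=r\le R(x)(1+t)^{1/2}$ almost everywhere in
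$B_t(x)$. Hence \eqref{eq:potentials} implies
\begin{align*}
0\le\phi(x)-w(x)\le\sup_{t\ge0}\Bigl\{R(x)\,t(1+t)^{1/2}-\frac{t^2}2\Bigr\}
\lesssim R(x)^4.
\end{align*}
As $U'$ is independent of $\nu_1$, Lemma~\ref{lem:moments} also gives
$\E w(U')^4\lesssim1$. Finally, $\Var(C_L)\le\frac n2\E D^2$ by
\eqref{eq:efron-stein}.
\end{proof}

\subsection{Averaged mixed replacements}

Let $\E_U$ denote integration over the pair $(U,U')$, with all other variables
fixed.

\begin{lemma}\label{lem:mixed}
We have
\begin{align*}
\varepsilon_L:=\sum_{j=1}^{n-1}\E\Bigl[\bigl(\E_U|D-D^{(j)}|\bigr)^2\Bigr]
\lesssim L^{-1/20}.
\end{align*}
\end{lemma}

\begin{proof}
The function $s\mapsto F(\nu_s)$ is continuous and convex on $[0,1]$. By
\eqref{eq:duality}, it has $w_s(U)-w_s(U')$ as a subgradient at $s$. Hence
\begin{align*}
D=\int_0^1\bigl(w_s(U)-w_s(U')\bigr)\dd s.
\end{align*}
Exchanging $(U,s)$ with $(U',1-s)$ interchanges the two terms. By Jensen's
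inequality,
\begin{align}\label{eq:mixed-reduction}
\varepsilon_L\le4\sup_{0<s<1}\sum_{j=1}^{n-1}
\E\Bigl[\bigl(\E_U|w_s(U)-w_s^{(j)}(U)|\bigr)^2\Bigr].
\end{align}

Fix $s$, and let $a_j=a_j(o)$ be computed for $\nu_s$, with $o$ the index of
$U$. Apply Lemma~\ref{lem:move} to the move from $X_j$ to $X_j'$ and to the
reverse move. This gives
\begin{align*}
|w_s(U)-w_s^{(j)}(U)|\le a_j+a_j^{(j)}.
\end{align*}
The variables $\E_Ua_j$ and $\E_Ua_j^{(j)}$ have the same law. So the sum in
\eqref{eq:mixed-reduction} is at most $4\E\sum_j(\E_Ua_j)^2$.

Put $\omega_j=(1+\rho(X_j,U))^{1/10}$. Since $U$ is uniform,
$\E_U\omega_j^{-1}\lesssim L^{-1/10}$. By Cauchy--Schwarz and
Lemma~\ref{lem:green},
\begin{align*}
\E\sum_j(\E_Ua_j)^2
\lesssim L^{-1/10}\,\E\sum_j\omega_ja_j^2
\lesssim L^{-1/10}\,\E\sup_xR(x)^3.
\end{align*}
Lemma~\ref{lem:moments} with $p=60d$ bounds the last expectation by a constant
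times $n^{1/(20d)}=L^{1/20}$, uniformly in $s$.
\end{proof}

\section{Central limit theorem}\label{sec:clt}

\subsection{Martingale differences}

Let $\cF_i=\sigma(X_1,\ldots,X_i)$, and define
\begin{align*}
\xi_i:=\E[C_L\mid\cF_i]-\E[C_L\mid\cF_{i-1}],
\qquad
V_i:=\E[\xi_i^2\mid\cF_{i-1}].
\end{align*}
Then $C_L-\E C_L=\sum_i\xi_i$ and $\sigma_L^2:=\Var(C_L)=\sum_i\E V_i$.

Write $\E[C_L\mid\cF_i]=\gamma_i(X_i)$, where the function $\gamma_i$ depends
on $X_1,\ldots,X_{i-1}$. Because the cost is symmetric in the sites,
\begin{align*}
D_i:=\E[D\mid\cF_{i-1},U,U']=\gamma_i(U)-\gamma_i(U').
\end{align*}
So $\xi_i$ has the law of $\E[D\mid\cF_{i-1},U]$, and $V_i$ is the conditional
variance of $\gamma_i(U)$ given $\cF_{i-1}$. By Jensen's inequality and
Lemma~\ref{lem:fourth},
\begin{align}\label{eq:martingale}
V_i=\frac12\E_UD_i^2,
\qquad
\E\xi_i^4\le\E D_i^4\le\E D^4\lesssim1.
\end{align}

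\subsection{Concentration of the conditional variances}

\begin{lemma}\label{lem:conditional}
Uniformly in $1\le i\le n$, we have $\E|V_i-\E V_i|\lesssim L^{-1/60}$.
\end{lemma}

\begin{proof}
For $K>0$, put $\widehat V_i=\frac12\E_U\min\{D_i^2,K^2\}$. By
\eqref{eq:martingale},
\begin{align*}
\E|V_i-\widehat V_i|\le K^{-2}\E D_i^4\lesssim K^{-2}.
\end{align*}
The variable $\widehat V_i$ depends only on $X_1,\ldots,X_{i-1}$, and
$t\mapsto\frac12\min\{t^2,K^2\}$ is $K$-Lipschitz. Thus, for $j<i$,
\begin{align*}
|\widehat V_i-\widehat V_i^{(j)}|
\le K\,\E_U|D_i-D_i^{(j)}|
\le K\,\E\bigl[\E_U|D-D^{(j)}|\bigm|\cF_{i-1},X_j'\bigr].
\end{align*}
Jensen's inequality and \eqref{eq:efron-stein} give
$\Var(\widehat V_i)\le K^2\varepsilon_L$. By Lemma~\ref{lem:mixed},
\begin{align*}
\E|V_i-\E V_i|\lesssim K^{-2}+KL^{-1/40}.
\end{align*}
It remains to take $K=L^{1/120}$.
\end{proof}

\subsection{Variance lower bound from pairs of points}

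\begin{lemma}\label{lem:lower}
For all sufficiently large $n$, we have $\Var(C_L)\gtrsim n$.
\end{lemma}

\begin{proof}
For $z\in\R^d$, put
\begin{align*}
\Psi(z):=F\Bigl(\delta_{z/2}+\delta_{-z/2}+\sum_{i=3}^n\delta_{X_i}\Bigr),
\qquad
h(z):=\E\Psi(z)-\E C_L.
\end{align*}
By translation invariance, $h$ is periodic and
$h(X_i-X_j)=\E[C_L\mid X_i,X_j]-\E C_L$ for $i\ne j$. The differences
$X_i-X_j$, $i<j$, are uniform and pairwise independent. So the variables
$h(X_i-X_j)$ are orthogonal, and Bessel's inequality gives
\begin{align}\label{eq:bessel}
\Var(C_L)\ge\sum_{i<j}\E h(X_i-X_j)^2=\frac{n-1}2\int_{\T_L^d}h(z)^2\dd z.
\end{align}
We show that the last integral is bounded below.

Fix lifts of $X_3,\ldots,X_n$. Consider all families $S=(S_1,\ldots,S_n)$ of
bounded Borel subsets of $\R^d$, each of volume one, whose projections
partition the torus up to null sets. Let $c(S)$ be the cost of sending
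$S_1\cup S_2$ to $0$ and $S_i$ to $X_i$ for $i\ge3$, for the cost function
$\frac12|x-y|^2$. Expanding the squares gives
\begin{align}\label{eq:primal}
\Psi(z)-\frac{|z|^2}4
=\inf_S\Bigl\{c(S)-\frac z2\cdot
\Bigl(\int_{S_1}y\dd y-\int_{S_2}y\dd y\Bigr)\Bigr\}.
\end{align}
In particular, the left side is concave in $z$.

Given $S$ and a unit vector $e$, cut $Q=S_1\cup S_2$ into two parts of volume
one by a hyperplane $\{y\cdot e=b\}$. Replace $S_1$ by the part where
$y\cdot e>b$ and $S_2$ by the other part. This leaves $c(S)$ unchanged, and for
the new sets
\begin{align*}
e\cdot\Bigl(\int_{S_1}y\dd y-\int_{S_2}y\dd y\Bigr)
=\int_Q|y\cdot e-b|\dd y
\ge\frac14\int_Q\int_Q|(y-y')\cdot e|\dd y\dd y'.
\end{align*}
The average of the right side over the unit sphere is a constant multiple of
$\int_Q\int_Q|y-y'|\dd y\dd y'$. Any ball of volume one misses at least half of
$Q$. Hence this average is at least $2c_0$, for some $c_0>0$ that depends only
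on $d$.

Let $\bar h(t)$ be the average of $h(te)$ over unit vectors $e$. Use the new
sets in \eqref{eq:primal} with $z=te$, average over $e$, take the infimum over
$S$, and then take expectations. We obtain
\begin{align*}
\bar h(t)-\frac{t^2}4\le\bar h(0)-c_0t,\qquad t\ge0.
\end{align*}
The left side is concave in $t$, so all its chords on $[0,\infty)$ have slope
at most $-c_0$. Therefore
\begin{align*}
\bar h(t)-\bar h(t')\ge\frac{c_0}2(t'-t),\qquad0\le t<t'\le c_0.
\end{align*}
It follows that $|\bar h|\ge c_0^2/16$ on $[0,c_0]$, outside an interval of
length at most $c_0/4$. For $L>2c_0$, polar coordinates and Jensen's inequality
give
\begin{align*}
\int_{\T_L^d}h(z)^2\dd z\gtrsim\int_0^{c_0}\bar h(t)^2t^{d-1}\dd t\gtrsim1.
\end{align*}
The lemma now follows from \eqref{eq:bessel}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
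Lemmas~\ref{lem:fourth} and~\ref{lem:lower} show that
$n\lesssim\sigma_L^2\lesssim n$ for large $n$. By \eqref{eq:scaling},
$\Var(W_n)=4n^{-2-4/d}\sigma_L^2$, which gives the variance bounds.

We use the martingale central limit theorem \cite[Theorem~35.12]{Bil95} with
Lyapunov's condition. It states that the row sums of a martingale difference
array converge in law to $N(0,1)$, provided that the sum of the conditional
variances tends to one in probability and the sum of the fourth moments tends
to zero. For the array $(\xi_i/\sigma_L)_{i\le n}$,
Lemma~\ref{lem:conditional} and \eqref{eq:martingale} give
\begin{align*}
\E\Bigl|\frac1{\sigma_L^2}\sum_{i=1}^nV_i-1\Bigr|
\le\frac1{\sigma_L^2}\sum_{i=1}^n\E|V_i-\E V_i|\lesssim L^{-1/60},
\qquad
\frac1{\sigma_L^4}\sum_{i=1}^n\E\xi_i^4\lesssim\frac1n.
\end{align*}
Both quantities tend to zero, and so
\begin{equation*}
\frac{W_n-\E W_n}{\sqrt{\Var(W_n)}}
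=\frac{C_L-\E C_L}{\sigma_L}\Longrightarrow N(0,1).\qedhere
\end{equation*}
\end{proof}

\appendix
\section{Two elementary inequalities}\label{app:elementary}

The first inequality is a weak form of the moment inequalities of Boucheron,
Bousquet, Lugosi and Massart \cite{BBLM05}. We do not need good constants, so
it can be derived directly from \eqref{eq:efron-stein}.

\begin{lemma}\label{lem:moment}
Let $G$ and $a_1,\ldots,a_N$ be bounded measurable functions of independent
variables $X_1,\ldots,X_N$, with $a_j\ge0$. Suppose that $G-G^{(j)}\le a_j$
almost surely for every $j$, and put $S=(\sum_ja_j^2)^{1/2}$. Then, for
$p\ge2$,
\begin{align*}
\E|G-\E G|^p\lesssim_p\E S^p.
\end{align*}
\end{lemma}

\begin{proof}
After subtracting a constant, we may assume that $G$ has median zero. Let
$\psi(t)=\operatorname{sgn}(t)|t|^{p/2}$. This function is increasing, so
\begin{align*}
\psi(G)-\psi(G^{(j)})\le\psi(G)-\psi(G-a_j)\le\frac p2(|G|+S)^{p/2-1}a_j.
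\end{align*}
The variable $\psi(G)$ also has median zero. A mean lies within one standard
deviation of any median, so $\E\psi(G)^2\le2\Var(\psi(G))$. By
\eqref{eq:efron-stein} and H\"older's inequality,
\begin{align*}
\|G\|_p^p\le\frac{p^2}2\E\bigl[(|G|+S)^{p-2}S^2\bigr]
\le\frac{p^2}2\bigl(\|G\|_p+\|S\|_p\bigr)^{p-2}\|S\|_p^2.
\end{align*}
Hence either $\|G\|_p\le\|S\|_p$ or $\|G\|_p^2\le p^22^{p-3}\|S\|_p^2$. Since
$\|G-\E G\|_p\le2\|G\|_p$, the lemma follows.
\end{proof}

The second is the classical interior gradient bound for convex functions.

\begin{lemma}\label{lem:convex}
Let $\Phi:\R^d\to\R$ be convex, and let $\zeta$ be a subgradient of $\Phi$ at
$x$. For every $t>0$,
\begin{align*}
|\zeta|\lesssim t^{-d-1}\int_{B_t(x)}|\Phi|\dd y.
\end{align*}
\end{lemma}

\begin{proof}
Let $M$ be the average of $|\Phi|$ on $B_t(x)$. If $|y-x|\le t/2$, Jensen's
inequality on $B_{t/2}(y)$ gives $\Phi(y)\le2^dM$. Averaging the inequality
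$\Phi(x)\ge2\Phi(\frac{x+y}2)-\Phi(y)$ over $y\in B_t(x)$ gives
$\Phi(x)\ge-(2^{d+1}+1)M$. For $\zeta\ne0$ and $y=x+t\zeta/(2|\zeta|)$, we
conclude that $t|\zeta|/2\le\Phi(y)-\Phi(x)\lesssim M$.
\end{proof}

\end{document}
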